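# A SHORT PROOF THAT THE BURES–WASSERSTEIN SEMI-DISTANCE ON A SYMMETRIC CONE IS A PROXIMAL DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Huang, Lim and Chen proved that $\operatorname{tr}(x+y)-2\operatorname{tr}(P(x^{1/2})y)^{1/2}$ defines a proximal distance with respect to the interior of the second-order cone. In this paper, we derive their theorem by completing one square. The resulting identity exhibits the function as a maximum of linear functions, from which nonnegativity, convexity, differentiability and level boundedness can be read off. The proof needs no coordinate formula and no theorem on convexity or differentiability of trace functions. It applies to every symmetric cone, so it also proves the later extension by Miao and Chen.

*Mathematics Subject Classification.* 90C25, 17C20.

*Key words and phrases.* Proximal distance, second-order cone, symmetric cone, variational formula.

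## 1. Introduction

Let $\mathcal K$ be the cone of squares in a Euclidean Jordan algebra $\mathbb V$, and consider minimizing a convex function $F$ over $\mathcal K$. An interior proximal method for this problem takes steps

$$x^{k+1}\in\arg\min_x\,\{F(x)+\lambda_kD(x,x^k)\},\qquad \lambda_k>0,$$

in which the kernel $D$ keeps the iterates inside the cone. Auslender and Teboulle [3] collected the basic requirements on $D$ in the notion of a *proximal distance*, recalled in Definition 3.1. Standard examples come from Bregman distances and $\varphi$-divergences.

Miao, Huang, Lim and Chen [9] proposed the kernel

$$\mathrm d(x,y):=\operatorname{tr}(x+y)-2\operatorname{tr}\big(P(x^{1/2})y\big)^{1/2},\qquad x,y\in\mathcal K,\tag{1.1}$$

where $P$ is the quadratic representation. For positive semidefinite matrices, this is the squared Bures–Wasserstein distance [4]. On the second-order cone $\mathcal K^n$, they showed that $\mathrm d$ is a *semi-distance*: it is nonnegative, symmetric, and zero exactly when $x=y$. Their main result [9, Theorem 3.7] is that $\mathrm d$ yields a proximal distance with respect to $\operatorname{int}(\mathcal K^n)$. Miao and Chen [8] later extended both statements to all symmetric cones.

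The proof in [9] first computes $P(x^{1/2})y$ and its square root in coordinates. The closed formula so obtained gives symmetry and smoothness, and an eigenvalue estimate derived from it gives nonnegativity and level boundedness. Convexity rests on a separate theorem of Chang and Chen [5] about trace functions, and is carried from the second variable to the first by symmetry. (We compare methods with [9] only, since the proofs in [8] were not available to us.)

In this paper, all of these steps are replaced by the formula

$$\mathrm d(x,y)=\max_{a\in\operatorname{int}(\mathcal K)}\big\{\langle e-a,x\rangle+\langle e-a^{-1},y\rangle\big\},\qquad x,y\in\operatorname{int}(\mathcal K),\tag{1.2}$$

which we prove by completing a square. A maximum of linear functions is convex. The choice $a=e$ gives nonnegativity, the choice $a=e/2$ gives level boundedness, and the maximizer gives the gradient.

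For matrices, (1.2) is a known form of Alberti's characterization of fidelity [1], and its use in proving convexity is standard. Bhatia, Jain and Lim [4, Theorem 2] prove it by differentiating and solving a Riccati equation. Closer to our argument is the direct proof of Alberti's theorem in [10, Section 3.2], which uses a congruence and the inequality $Y+Y^{-1}\succeq 2I$. In Jordan algebras, the case $x=e$ is contained in a variational formula of Arhancet [2, Proposition 3.6]. We assume none of these results. Our contribution is a proof of (1.2) in a few lines for every symmetric cone, together with the deduction of the proximal properties from it.

Section 2 proves (1.2) and obtains the semi-distance property as a by-product. Section 3 proves the main theorem, which depends only on Lemma 2.1 and Propositions 3.2–3.3. Section 4 contains some closing comments.

Throughout, $\Omega:=\operatorname{int}(\mathcal K)$, the identity of $\mathbb V$ is $e$, and we use the inner product $\langle x,y\rangle:=\operatorname{tr}(x\circ y)$ with its norm $\|\cdot\|$. For the second-order cone, this inner product is $2x^Ty$. The notion of proximal distance does not depend on the choice of inner product.

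## 2. The semi-distance as a maximum of linear functions

We begin with the textbook facts that are needed; see [6, Chapters II–III]. The inner product satisfies

$$\langle x\circ y,z\rangle=\langle x,y\circ z\rangle\quad(x,y,z\in\mathbb V),\qquad \langle x,y\rangle\ge0\quad(x,y\in\mathcal K).\tag{2.1}$$

Each $x\in\mathbb V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$ in a Jordan frame, with $\operatorname{tr}x=\sum_i\lambda_i$ and $\|x\|^2=\sum_i\lambda_i^2$. It lies in $\mathcal K$ exactly when all $\lambda_i\ge0$, and in $\Omega$ exactly when all $\lambda_i>0$. In particular, $\|x\|\le\operatorname{tr}x$ on $\mathcal K$. Square roots and inverses are taken eigenvalue by eigenvalue, and $x\mapsto x^{1/2}$ is continuous on $\mathcal K$.

The quadratic representation $P(s)z:=2s\circ(s\circ z)-s^2\circ z$ is self-adjoint, and its definition gives $P(x^{1/2})e=x$ and $P(x^{1/2})x=x^2$ for $x\in\mathcal K$. For $x\in\Omega$, the linear map $T=P(x^{1/2})$ is invertible and satisfies

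$$T\Omega=\Omega,\qquad (Ta)^{-1}=T^{-1}a^{-1}\quad(a\in\Omega);\tag{2.2}$$

see [6, Propositions II.3.1, II.3.3 and III.2.2]. Remark 2.3 checks this by hand for the second-order cone. By taking limits, $P(x^{1/2})y\in\mathcal K$ for all $x,y\in\mathcal K$. Hence $\mathrm d$ is well defined and continuous on $\mathcal K\times\mathcal K$.

For $a\in\Omega$, define the linear function

$$\ell_a(x,y):=\langle e-a,x\rangle+\langle e-a^{-1},y\rangle .$$

**Lemma 2.1.** *For all $x,y\in\mathcal K$ and $a\in\Omega$, we have $\mathrm d(x,y)\ge\ell_a(x,y)$. If $x,y\in\Omega$, equality holds when $a$ is*

$$g(x,y):=P(x^{1/2})^{-1}\Big[\big(P(x^{1/2})y\big)^{1/2}\Big]\in\Omega .$$

*Proof.* By continuity, we may assume $x,y\in\Omega$. Put $T=P(x^{1/2})$, $u=(Ty)^{1/2}$ and $b=Ta$. By (2.2) and the self-adjointness of $T$, we have $u,b\in\Omega$ and

$$\langle a,x\rangle=\langle a,Te\rangle=\operatorname{tr}b,\qquad \langle a^{-1},y\rangle=\langle T^{-1}a^{-1},Ty\rangle=\langle b^{-1},u^2\rangle .$$

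By (2.1), $\langle b^{-1},b\circ u\rangle=\operatorname{tr}u$ and $\langle b^{-1},b^2\rangle=\operatorname{tr}b$. Therefore

$$\mathrm d(x,y)-\ell_a(x,y)=\langle b^{-1},u^2\rangle-2\operatorname{tr}u+\operatorname{tr}b=\big\langle b^{-1},(u-b)^2\big\rangle.\tag{2.3}$$

The right side is nonnegative because $b^{-1}$ and $(u-b)^2$ lie in $\mathcal K$. It vanishes when $b=u$, that is, when $a=T^{-1}u=g(x,y)$. $\square$

This proves (1.2). The next theorem recovers the semi-distance results of [8, 9]. It is not needed for the main theorem.

**Theorem 2.2.** *On any symmetric cone $\mathcal K$, the function $\mathrm d$ is a jointly convex semi-distance.*

*Proof.* On $\Omega\times\Omega$, formula (1.2) shows that $\mathrm d$ is jointly convex. It is nonnegative there since $\ell_e=0$, and symmetric since $\ell_a(x,y)=\ell_{a^{-1}}(y,x)$. These properties extend to $\mathcal K\times\mathcal K$ by continuity. Also, $\mathrm d(x,x)=0$ because $P(x^{1/2})x=x^2$.

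If $x\ne y$, take $a=e+t(y-x)$ with $t>0$ small. Then $a^{-1}=e-t(y-x)+O(t^2)$, so

$$\mathrm d(x,y)\ge\ell_a(x,y)=t\|y-x\|^2+O(t^2)>0.\qquad\square$$

**Remark 2.3.** For $\mathcal K^n=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}:x_0\ge(\bar x^T\bar x)^{1/2}\}$, property (2.2) requires no general theory. With $J=\operatorname{diag}(1,-1,\dots,-1)$, we have $\det a=a^TJa$ and $a^{-1}=Ja/\det a$. Write $s=x^{1/2}$ and $\delta=\det s>0$. Then $T=2ss^T-\delta J$, and multiplying out gives $TJT=\delta^2J$. Thus

$$\det(Ta)=\delta^2\det a,\qquad T^{-1}=\delta^{-2}JTJ.$$

For $a\in\Omega$, the vector $Ta$ has positive determinant and first coordinate $x^Ta>0$, so $T\Omega\subset\Omega$. Since $J\Omega=\Omega$, we also have $T^{-1}\Omega\subset\Omega$. Finally, $(Ta)^{-1}=JTa/(\delta^2\det a)=T^{-1}a^{-1}$.

## 3. The proximal distance with respect to $\operatorname{int}(\mathcal K)$

We use the definition of Auslender and Teboulle [3] in the form adopted in [9].

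**Definition 3.1.** Let $C\subset\mathbb V$ be nonempty, open and convex. A function $D:\mathbb V\times\mathbb V\to[0,+\infty]$ is a *proximal distance with respect to $C$* if, for every $y\in C$, the function $f=D(\cdot,y)$ has the following properties:

- **(P1)** $f$ is proper and convex, and it is lower semicontinuous and continuously differentiable on $C$;
- **(P2)** $\operatorname{dom}f\subset\bar C$, and the subdifferential $\partial f(x)$ is nonempty exactly when $x\in C$;
- **(P3)** $f(x)\to+\infty$ as $\|x\|\to\infty$;
- **(P4)** $f(y)=0$.

As in [9, (3.1)], we extend $\mathrm d$ to $\mathbb V\times\mathbb V$ by

$$\mathbf d(x,y):=\begin{cases}\mathrm d(x,y),&x\in\Omega,\ y\in\mathcal K,\\+\infty,&\text{otherwise.}\end{cases}\tag{3.1}$$

**Proposition 3.2.** *For $y\in\Omega$, the function $f=\mathbf d(\cdot,y)$ satisfies (P1) and (P2) with $C=\Omega$. Its gradient at $x\in\Omega$ is $G(x):=e-g(x,y)$.*

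*Proof.* The domain of $f$ is $\Omega$, where $f$ is a maximum of affine functions by Lemma 2.1. So $f$ is proper and convex. For $x\in\Omega$, the lemma with $a=g(x,y)$ gives

$$f(z)\ge\ell_a(z,y)=f(x)+\langle G(x),z-x\rangle\qquad(z\in\mathbb V).\tag{3.2}$$

Thus $G(x)\in\partial f(x)$. A proper function has no subgradient outside its domain, so (P2) holds.

For $x,z\in\Omega$, apply (3.2) as written and then with $x$ and $z$ exchanged. This gives

$$0\le f(z)-f(x)-\langle G(x),z-x\rangle\le\langle G(z)-G(x),z-x\rangle .$$

The formula for $g$ shows that $G$ is continuous on $\Omega$, so the right side is $o(\|z-x\|)$ as $z\to x$. Hence $f$ has the continuous gradient $G$ on $\Omega$. In particular, $f$ is continuous there, and (P1) holds. $\square$

**Proposition 3.3.** *The function $\mathbf d$ is nonnegative, and $\mathbf d(\cdot,y)$ satisfies (P3) and (P4) for every $y\in\Omega$.*

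*Proof.* Lemma 2.1 with $a=e$ gives $\mathbf d\ge0$. With $a=e/2$, it gives

$$\mathbf d(x,y)\ge\tfrac12\operatorname{tr}x-\operatorname{tr}y\ge\tfrac12\|x\|-\operatorname{tr}y\qquad(x\in\Omega).$$

Since $\mathbf d(x,y)=+\infty$ for all other $x$, (P3) follows. Property (P4) follows from $P(y^{1/2})y=y^2$. $\square$

**Theorem 3.4.** *For every symmetric cone $\mathcal K$, the function $\mathbf d$ in (3.1) is a proximal distance with respect to $\operatorname{int}(\mathcal K)$ in the sense of Definition 3.1. In particular, this holds for the second-order cone $\mathcal K^n$.*

*Proof.* Combine Propositions 3.2 and 3.3. $\square$

In [9], as above, lower semicontinuity is verified on the open cone. It fails for (3.1) at boundary points, where $\mathbf d(\cdot,y)$ is infinite but has a finite limit from inside. If lower semicontinuity is wanted on all of $\mathbb V$, it suffices to keep the boundary values.

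**Corollary 3.5.** *Let $\bar{\mathbf d}$ equal $\mathrm d$ on $\mathcal K\times\mathcal K$ and $+\infty$ elsewhere. Then $\bar{\mathbf d}$ is a proximal distance with respect to $\Omega$, and it is lower semicontinuous on $\mathbb V\times\mathbb V$.*

*Proof.* Lower semicontinuity holds because $\mathrm d$ is continuous on the closed set $\mathcal K\times\mathcal K$. Convexity, inequality (3.2) and the bounds in Proposition 3.3 pass to the boundary by continuity. It remains to show that, for $y\in\Omega$, the function $\bar{\mathbf d}(\cdot,y)$ has no subgradient at any $x\in\mathcal K\setminus\Omega$.

Put $S=P(y^{1/2})$. By (2.2), $Sx\in\mathcal K\setminus\Omega$, so some idempotent $c$ in a spectral decomposition of $Sx$ has eigenvalue $0$. Let $h=S^{-1}c\in\mathcal K$ and $t>0$. In $S(x+th)=Sx+tc$, this eigenvalue becomes $t$ and the others are unchanged. By the symmetry in Theorem 2.2,

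$$\mathrm d(x+th,y)-\mathrm d(x,y)=\mathrm d(y,x+th)-\mathrm d(y,x)=t\operatorname{tr}h-2\sqrt t .$$

A subgradient $\xi$ at $x$ would thus satisfy $\langle\xi,h\rangle\le\operatorname{tr}h-2/\sqrt t$ for every $t>0$, which is impossible. $\square$

## 4. Concluding remarks

The single identity (2.3) yields both the semi-distance property and the proximal properties, on every symmetric cone and without any commutativity assumption. We end with three comments.

- The closed formula [9, (2.2)] was not used, but it follows quickly from Remark 2.3. On $\mathcal K^n$, the element $z=P(x^{1/2})y$ has $\operatorname{tr}z=2x^Ty$ and $\det z=\det x\det y$. Since $z$ has two eigenvalues,
$$(\operatorname{tr}z^{1/2})^2=\operatorname{tr}z+2\sqrt{\det z}=2x^Ty+2\sqrt{\det x\det y}.$$
For $2\times2$ matrices, this is Hübner's formula [7].

- It is asked in [9, Section 4] whether $\mathbf d$ is a Bregman distance. It is not. For a Bregman distance $D$, the difference $D(x,y)-D(x,y')$ is affine in $x$, whereas $\mathrm d(te,e)-\mathrm d(te,4e)=(2\sqrt t-3)\operatorname{tr}e$ for $t>0$.

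- The convergence theory of [3] also uses an induced proximal distance paired with the kernel. Its existence is not part of [9, Theorem 3.7], and we do not address it here.
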